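\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\paragraph*{Proof{\rm.}}}{\hfill$\Box$\bigskip}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Approximating Probabilistic Stability Margins under Complex
Uncertainty with Fewer than $1/\eps$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized robustness analysis at risk $\eps$ and confidence $1-\delta$
takes about $\eps^{-1}\ln(1/\delta)$ samples for a general performance
index. We show that the stability margin under complex structured
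uncertainty costs much less if it may be underestimated by a fixed factor
$\lambda>1$. Here the margin of a random perturbation is the modulus of the
smallest complex multiplier that makes it destabilizing. For independent,
possibly repeated, complex scalars uniform on discs or circles, the minimum
number of margin evaluations is $\eps^{-1/\lambda^2}\ln(1/\delta)$ for small
$\eps$ and $\delta$, up to a factor $O(\ln(1/\eps))$. An order statistic
attains the upper bound, without convexity and for any order of the plant
and any number of parameters. The lower bound holds, in the worst case over
plants, for all adaptive algorithms that access the plant only through such
evaluations. For square full blocks uniform in the spectral norm ball, we
determine the exponent up to an absolute constant factor. For real
parameters and real multipliers, order $1/\eps$ evaluations remain necessary
for every $\lambda$.
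\end{abstract}

\section{Introduction}

Computing the worst-case stability margin of an uncertain system is NP hard,
for real as well as for complex structured uncertainty \cite{Braatz,Toker}.
The probabilistic approach \cite{SR,BL} avoids this difficulty by tolerating
a set of bad parameters of volume $\eps$. Khargonekar and Tikku \cite{KT}
and Tempo, Bai and Dabbene \cite{TBD} showed that the worst of
\begin{equation}\label{classical}
N\ge\frac{\ln\frac1\delta}{\ln\frac1{1-\eps}}
\end{equation}
samples has this accuracy with confidence $1-\delta$. Chen and Zhou
\cite{CZ} extended the result to constrained problems without assuming a
continuous distribution, and gave conditions under which (\ref{classical})
is also necessary for this estimator. Sample reuse and sequential validation
have since reduced other parts of the cost \cite{CZA,ATLR}, but the factor
$1/\eps$ remains. At $\eps=10^{-9}$ and $\delta=0.01$, (\ref{classical})
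asks for $4.6\times10^9$ samples.

The question raised in \cite{CZ} is that of the {\it minimum computational
effort} for a reliable solution. The answer given there concerns one
estimator and uses nothing about the index except its distribution. In this
paper, we ask the question for the stability margin itself, which is one of
the examples of \cite{CZ}, and we minimize over all algorithms that evaluate
the margin at points of their choice. We allow the computed margin to be
conservative by a factor $\lambda>1$. For independent complex scalars,
uniform on discs or circles, the answer is
\[
\mbox{\it formula (\ref{classical}) with $\eps$ replaced by }
\eps^{1/\lambda^2},
\]
up to a factor $O(\ln(1/\eps))$ when $\eps$ and $\delta$ are small
(Theorems \ref{upper} and \ref{lower}).

In the numerical example above, $40{,}500$ samples certify a radius and
exhibit a destabilizing perturbation at most twice as large. For a factor of
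three, $1{,}260$ samples suffice. If the samples have unit modulus, the
certificate holds simultaneously for all distributions on the polydisc that
are invariant under rotation of each coordinate. For square full blocks
uniform in the spectral norm ball, we show that the exponent of $1/\eps$ is
less than one for every $\lambda>1$ and is of order $\lambda^{-2}$, but we
do not find its exact value. With real parameters and real multipliers there
is no saving, even for two parameters.

These results rest on a distribution inequality (Theorem \ref{main}).
Roughly, dividing the uncertainty radius by $\lambda$ raises the risk to the
power $\lambda^2$ or higher. The idea of sampling at an inflated radius is
not new. It is used as an extrapolation method in structural reliability
\cite{Bucher}. Nemirovski and Shapiro \cite{NS} justified it by
concentration of measure when the set of safe parameters is convex; see
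\cite{CDLS} for a recent scaling method for rare convex chance constraints.
Sharp dilation inequalities for convex sets under the Gaussian measure are
studied in \cite{LO,Tkocz}. In our problem the distribution is bounded and
the safe set need not be convex. The closest result that covers this
situation is the dilation inequality of Nazarov, Sodin and Volberg
\cite{NSV,Fradelizi}. As we show in Section 4, it yields the exponent
$4\lambda/(\lambda+1)^2$. At $\lambda=2$ this is $8/9$, whereas the optimal
exponent for scalars is $1/4$.

Our proof uses the logarithmic Sobolev inequality for the Poisson semigroup
\cite{Weissler,Beckner}. The use of subharmonicity to pass from a semigroup
to a dilation comes from the theory of strong hypercontractivity
\cite{Weissler,GKL}, and testing with the exponential of a square goes back
to Herbst, see \cite{AMS}. The usual passage from moment inequalities to
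tails loses a constant factor in $\lambda$. We avoid this loss with a test
function that vanishes on the safe set and makes the leading terms cancel.

The paper is arranged as follows. Section 2 formulates the problem.
Section 3 proves the distribution inequality. Section 4 treats full blocks.
Section 5 gives the sufficient and the necessary sample sizes, with an
application to constrained synthesis.

\section{Preliminary and Problem Formulation}

Let a stable proper rational matrix $M(s)$ be in feedback with a
perturbation $\Delta(q)$ that depends complex-linearly on $q\in\C^d$. The
main example is $\Delta(q)=\diag(q_1I_{r_1},\cdots,q_nI_{r_n})$. Let
${\cal M}$ be the compact set of values of $M(s)$ on the closed right half
plane, including $s=\infty$. As usual \cite{ZDG}, a perturbation $\Delta$ is
destabilizing if $\det(I-M\Delta)=0$ for some $M\in{\cal M}$. With $\spr$
denoting the spectral radius, define
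\begin{equation}\label{index}
u(q):=\max_{M\in{\cal M}}\spr(M\Delta(q)).
\end{equation}
Then $1/u(q)$ is the least $|\zeta|$, $\zeta\in\C$, for which
$\zeta\Delta(q)$ is destabilizing. For a constant $M$, an evaluation of $u$
is one eigenvalue computation, and in general it is a frequency sweep. The
worst-case margin is $1/\mu$, where
$\mu:=\max\{u(q):\bar\sigma(\Delta(q))\le1\}$.

All our upper bounds hold for an arbitrary compact set ${\cal M}$ in
(\ref{index}). Thus ${\cal M}$ may also account for a performance block, or
for further uncertainty that is treated in the worst case. The function $u$
is continuous and $u(\zeta q)=|\zeta|u(q)$. By Vesentini's theorem
\cite{Vesentini}, the logarithm of the spectral radius of a holomorphic
matrix function is plurisubharmonic, that is, subharmonic on every complex
line. Hence $\ln u$ is plurisubharmonic, the value $-\infty$ being allowed.

\subsection{A Measure of Reliability}

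Let $q$ be random. For $p\in(0,1)$ define
$u_{[p]}:=\min\{\gamma\ge0:\Pr\{u(q)>\gamma\}\le p\}$. Whether or not the
distribution of $u(q)$ is continuous,
\begin{equation}\label{quantile}
\Pr\{u(q)>u_{[p]}\}\le p\le\Pr\{u(q)\ge u_{[p]}\}.
\end{equation}
Throughout, $\eps,\delta\in(0,1)$. We call $1/u_{[\eps]}$ the {\it
probabilistic stability margin}. For $r<1/u_{[\eps]}$, with probability at
least $1-\eps$ none of the perturbations $\zeta\Delta(q)$, $|\zeta|\le r$,
is destabilizing. In particular, $r\Delta(q)$ is destabilizing with
probability at most $\eps$.

An {\it algorithm} knows the map $\Delta(\cdot)$ and the distribution of
$q$. It evaluates $u$ at no more than $N$ points, which it may choose
anywhere, adaptively and at random, and returns a number $\tilde u$. It has
no other access to the plant. We call it {\it $\lambda$-reliable} if, for
every plant,
\begin{equation}\label{reliable}
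\Pr\{u_{[\eps]}\le\tilde u\le\lambda u_{[\eps]}\}\ge1-\delta .
\end{equation}
The first inequality is the reliability requirement of \cite{KT,TBD,CZ}. The
second limits the conservatism.

\subsection{Two Uncertainty Models}

In both models $q=(q_1,\cdots,q_n)$ has independent blocks, each of which
may be repeated in $\Delta(q)$.
\begin{itemize}
\item {\bf Model I.} Each $q_j$ is uniform on the Euclidean unit ball or
unit sphere of $\C^{m_j}$. This covers scalars uniform on the disc or the
circle, and matrix blocks bounded in the Frobenius norm.
\item {\bf Model II.} Each $q_j$ is uniform on
$\{Z\in\C^{m_j\times m_j}:\bar\sigma(Z)\le1\}$.
\end{itemize}
Let $N_{\rm I}(\eps,\delta,\lambda)$ and $N_{\rm II}(\eps,\delta,\lambda)$
be the least $N$ for which a $\lambda$-reliable algorithm exists for every
uncertainty structure of the respective model.

\section{A Distribution Inequality}

For $F\ge0$ write $\Ent(F)=\E[F\ln F]-\E F\,\ln\E F$. Let $f=\sum_{k\ge0}f_k$
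be the expansion in spherical harmonics of a continuous nonnegative function
on a sphere of dimension at least one, with the uniform probability measure.
Then
\begin{equation}\label{lsi}
\Ent(f^2)\le2\sum_{k}k\,\|f_k\|_2^2 .
\end{equation}
This is due to Weissler \cite{Weissler} for the circle and to Beckner
\cite{Beckner} in general; see also \cite{FI}. We first deduce the following
lemma.

\begin{lemma}\label{entropy}
Let $\xi$ be uniform on a product of unit spheres in
$\C^{m_1}\times\cdots\times\C^{m_n}$. Let $v$ be a continuous real
plurisubharmonic function with $v(e^{-t}z)\ge v(z)-t$ for all $z$ and all
$t>0$. Let $\varphi:\R\to[0,\infty)$ be locally Lipschitz and zero on a left
half line, and put $\psi(x)=\int_{-\infty}^x\varphi'(y)^2dy$. Then
\[
\Ent\left(\varphi(v(\xi))^2\right)\le2\,\E\,\psi(v(\xi)).
\]
\end{lemma}

\begin{pf}
Expand $f=\varphi(v)$ in products of spherical harmonics, and let $f_k$ be
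the part of total degree $k$. Under a product measure, the entropy is at
most the sum of the expected entropies in the individual factors. Hence
(\ref{lsi}) holds on the product.

Let $P_t$ be the product of the Poisson integrals at radius $e^{-t}$. It is
a symmetric Markov operator and $P_tf_k=e^{-kt}f_k$. Since $v$ is
subharmonic in each block,
\begin{equation}\label{drift}
P_tv(\xi)\ge v(e^{-t}\xi)\ge v(\xi)-t .
\end{equation}
Let $\xi'$ be drawn from the kernel of $P_t$ at $\xi$, and write $v=v(\xi)$,
$v'=v(\xi')$. The pair $(\xi,\xi')$ is exchangeable. By the Cauchy--Schwarz
inequality, $(\varphi(a)-\varphi(b))^2\le(a-b)(\psi(a)-\psi(b))$ for all
$a,b$. Therefore
\begin{align*}
\sum_k\frac{1-e^{-kt}}{t}\|f_k\|_2^2
&=\frac1{2t}\E\left(\varphi(v)-\varphi(v')\right)^2
\le\frac1{2t}\E\left[(v-v')(\psi(v)-\psi(v'))\right]\\
&=\frac1t\E\left[\psi(v)\,(v-P_tv)\right]\le\E\,\psi(v),
\end{align*}
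where the last step uses (\ref{drift}) and $\psi\ge0$. Let $t\downarrow0$
and apply (\ref{lsi}).
\end{pf}

For $K>0$ define
\[
\varphi_K(x):=\begin{cases}
0,&x\le-1/K,\\
e^{K/2}(1+Kx),&-1/K\le x\le0,\\
\exp\left(\tfrac12Ke^{2x}\right),&x\ge0,
\end{cases}
\qquad\Phi_K(y):=\varphi_K(\ln y)^2,
\]
with $\Phi_K(0)=0$. The two slopes at $x=0$ agree, so $\varphi_K$ is convex
and nondecreasing. Note that $\Phi_K(y)=e^{Ky^2}$ for $y\ge1$.

\begin{theorem}\label{main}
Let $q$ follow Model I and let $K,\gamma>0$. Suppose that
\begin{equation}\label{hyp}
\Pr\{u(q)>\gamma\}\le\frac{e^{-K}}{K+1}.
\end{equation}
Then, with $\beta=e^{1/K}\gamma$,
\begin{equation}\label{moment}
\E\,\Phi_K(u(q)/\beta)\le1,
\end{equation}
and for every $\lambda\ge1$,
\begin{equation}\label{tail}
\Pr\{u(q)>\lambda\gamma\}\le\exp\left(-Ke^{-2/K}\lambda^2\right)
\le e^{-(K-2)\lambda^2}.
\end{equation}
\end{theorem}

\begin{pf}
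The first $m$ coordinates of a uniform point of the unit sphere of
$\C^{m+1}$ are uniform on the unit ball of $\C^m$. Composing $u$ with a
coordinate projection, we may thus assume that all blocks are uniform on
spheres. We may also assume that (\ref{hyp}) is strict, since it is strict
for every $K'<K$ and the conclusions are continuous in $K$.

Let $G=\varphi_K^2$ and $\psi(x)=\int_{-\infty}^x\varphi_K'(y)^2dy$. We
claim that
\begin{equation}\label{pointwise}
2\psi(x)\le G(x)\ln G(x)-G(x)+(K+1)e^K\,{\bf 1}\{x>-1/K\}.
\end{equation}
For $x\le-1/K$ both sides vanish. For $-1/K<x\le0$ put $y=1+Kx\in(0,1]$.
Then $\psi=Ke^Ky$ and $G=e^Ky^2$, so
\[
2\psi-G\ln G+G=e^K\left[K(2y-y^2)+y^2(1-\ln y^2)\right]\le(K+1)e^K,
\]
with equality at $x=0$. For $x>0$ put $s=Ke^{2x}$. Then $2\psi'=2s^2e^s$,
and $G\ln G-G=(s-1)e^s$ has the same derivative with respect to $x$. So
(\ref{pointwise}) is an equality for $x\ge0$, and the claim is proved.

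For $0<\tau\le1$ let
\[
v_\tau=\max\{\ln(\tau u/\beta),-1/K\},\qquad Z(\tau)=\E\,G(v_\tau(q)).
\]
The function $v_\tau$ satisfies the assumptions of Lemma \ref{entropy}, and
$v_\tau>-1/K$ implies $u>\gamma$. The lemma and (\ref{pointwise}) give
\[
\E[G\ln G]-Z\ln Z\le\E[G\ln G]-Z+(K+1)e^K\Pr\{u(q)>\gamma\},
\]
where $G$ stands for $G(v_\tau(q))$. All terms are finite because $u(q)$ is
bounded. It follows that
\[
Z(\tau)-Z(\tau)\ln Z(\tau)<1 ,
\]
and so $Z(\tau)\ne1$ for all $\tau\in(0,1]$. But $Z$ is continuous and
vanishes for small $\tau$. Hence $Z(1)<1$, which proves (\ref{moment}).

If $\lambda\ge e^{1/K}$, then $u>\lambda\gamma$ implies
$\Phi_K(u/\beta)>\exp(Ke^{-2/K}\lambda^2)$, and the first inequality in
(\ref{tail}) follows from Markov's inequality. If $1\le\lambda<e^{1/K}$, it
follows directly from (\ref{hyp}). The second inequality follows from
$e^{-2/K}\ge1-2/K$.
\end{pf}

\begin{remark}
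The proof uses only that $u$ is continuous and homogeneous and that $\ln u$
is plurisubharmonic. No Lipschitz constant appears, which matters because
eigenvalues of nonnormal matrices can be arbitrarily sensitive. The power
$\lambda^2$ cannot be increased: for $u(q)=|q_1+\cdots+q_n|/\sqrt n$ with
uniform phases, $\Pr\{u>\gamma\}\to e^{-\gamma^2}$ as $n\to\infty$.
\end{remark}

Call a distribution on the closed unit polydisc {\it phase invariant} if it
is unchanged by the rotation of any one coordinate. The moduli may have any
joint distribution. The next result plays the role of the uniformity
principle of Barmish and Lagoa \cite{BL}, with no convexity assumption. It
also bounds the distance to the worst case.

\begin{corollary}\label{free}
Let $\Delta(q)=\diag(q_1I_{r_1},\cdots,q_nI_{r_n})$. Suppose that
(\ref{hyp}) holds for a vector $\xi$ of $n$ independent uniform points of
the unit circle. Then (\ref{tail}) holds for all $\lambda\ge e^{1/K}$ under
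every phase invariant distribution of $q$. Moreover,
\[
\mu\le2e^{1/K}\gamma\,\max\left\{1,\sqrt{n/K}\right\}.
\]
\end{corollary}

\begin{pf}
The function $F=\Phi_K(u/\beta)$ is a convex nondecreasing function of
$\ln u$, so it is plurisubharmonic. Its mean over the torus with radii
$a_1,\cdots,a_n$ is therefore nondecreasing in each $a_j$. Conditioning on
the moduli of $q$ gives $\E F(q)\le\E F(\xi)\le1$, and Markov's inequality
proves the first assertion.

Let $u(z)=\mu$ with $z$ in the closed polydisc. The Poisson kernel of the
disc is at most $9$ at points of modulus at most $0.8$, so
$F(0.8z)\le9^n\,\E F(\xi)\le9^n$. Hence either $0.8\mu<\beta$ or
$K(0.8\mu/\beta)^2\le n\ln9$. Finally, $\sqrt{\ln9}/0.8<2$.
\end{pf}

\section{Full Blocks in the Spectral Norm}

We give two inequalities for Model II. The first is a direct consequence of
\cite{NSV}. The second recovers the quadratic exponent at the cost of an
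absolute constant, which we have not tried to optimize.

\begin{lemma}\label{remez}
Let $q$ have a log-concave distribution. Then, for $\gamma>0$ and
$\lambda>1$,
\[
\Pr\{u(q)>\lambda\gamma\}\le\Pr\{u(q)>\gamma\}^{(\lambda+1)^2/(4\lambda)}.
\]
\end{lemma}

\begin{pf}
For a Borel set $F$ and $t>1$, let $F_t$ be the union of all line segments
$J$ with $|J|<\frac{t+1}2|F\cap J|$. The dilation inequality of \cite{NSV},
in the form of \cite[(4)]{Fradelizi}, states that
$\Pr\{q\notin F_t\}\le\Pr\{q\notin F\}^{(t+1)/2}$. By the Remez inequality
\cite[Corollary 3]{Fradelizi}, a polynomial of degree at most $k$ that is
bounded by $b$ in modulus on $F$ is bounded by $(t+\sqrt{t^2-1})^kb$ on
$F_t$.

Take $F=\{u\le\gamma\}$ and $t=(\lambda+\lambda^{-1})/2$. For $M\in{\cal M}$
we have $|{\rm tr}\,(M\Delta(q))^k|\le\ell\gamma^k$ on $F$, where $\ell$ is
the size of $M\Delta(q)$. So this trace is at most $\ell(\lambda\gamma)^k$
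in modulus on $F_t$. Since $\spr(A)=\limsup_k|{\rm tr}\,A^k|^{1/k}$, we get
$u\le\lambda\gamma$ on $F_t$.
\end{pf}

The next lemma combines a transport inequality with a bound on the relative
entropy between two kernels, a device familiar from \cite{BGL}.

\begin{lemma}\label{unitary}
Let $U=(U_1,\cdots,U_n)$ consist of independent Haar unitary matrices of
sizes $m_1,\cdots,m_n$. Let $w$ be a continuous real plurisubharmonic
function, $s\ge1$ and $r=1/(4\sqrt s)$. Then
$\E\,e^{sw(rU)}\le\left(\E\,e^{w(U)}\right)^s$.
\end{lemma}

\begin{pf}
Consider one block of size $m$. For a fixed unitary $U$, let $p_U$ be the
distribution of $W=U(rI+V)(I+rV)^{-1}$, with $V$ Haar distributed. Its
density with respect to Haar measure is the Poisson kernel \cite{Hua}
\[
(1-r^2)^{m^2}\,|\det(I-rU^*W)|^{-2m}.
\]
The map $\zeta\mapsto U(rI+\zeta V)(I+r\zeta V)^{-1}$ is holomorphic near
the closed unit disc, sends that disc into the contractions, and sends $0$
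to $rU$. Also, $\zeta V$ is Haar distributed for $|\zeta|=1$. Hence the mean
of a plurisubharmonic function under $p_U$ is at least its value at $rU$,
with equality for pluriharmonic functions such as
$W\mapsto\ln|\det(I-rU'^*W)|$, $U'$ unitary. Write $H$ for relative entropy
and let $z_i$ be the eigenvalues of $U'^*U$. We obtain
\begin{align*}
H(p_U|p_{U'})&=2m\ln\frac{|\det(I-r^2U'^*U)|}{(1-r^2)^m}
=m\sum_{i=1}^m\ln\left(1+\frac{r^2|1-z_i|^2}{(1-r^2)^2}\right)\\
&\le\frac{r^2}{(1-r^2)^2}\,m\|U-U'\|_F^2 .
\end{align*}
For several blocks, let $p_U$ be the product of these distributions. The
relative entropies add, and $w(rU)\le\int w\,dp_U$.

Haar measure on the unitary group of size $m$ satisfies
$\Ent(f^2)\le\frac{12}m\E|\nabla f|^2$ in the Frobenius metric
\cite[Theorem 15]{MM}. Let $h$ be the product Haar measure. By tensorization
and the Otto--Villani theorem \cite{OV}, every distribution $\nu$ has a
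coupling $U\sim\nu$, $U'\sim h$ with
$\E\sum_jm_j\|U_j-U_j'\|_F^2\le12H(\nu|h)$. Let $\nu'=\int p_U\,d\nu(U)$ and
note that $\int p_{U'}\,dh(U')=h$. Joint convexity of relative entropy gives
\[
H(\nu'|h)\le\E\,H(p_U|p_{U'})\le\frac{12r^2}{(1-r^2)^2}H(\nu|h)
\le\frac1sH(\nu|h).
\]
Now take $d\nu$ proportional to $e^{sw(rU)}dh$. By the Gibbs variational
principle,
\begin{align*}
\ln\int e^{sw(rU)}dh&=s\int w(rU)\,d\nu-H(\nu|h)\\
&\le s\left(\int w\,d\nu'-H(\nu'|h)\right)\le s\ln\int e^w\,dh .
\end{align*}
\end{pf}

\begin{theorem}\label{full}
Let $q$ follow Model II, let $\gamma>0$, and suppose that
$\Pr\{u(q)>\gamma\}\le\theta$, where $0<\theta\le e^{-7}$. Then
$\Pr\{u(q)>\lambda\gamma\}\le\theta^{(\lambda/90)^2}$ for all
$\lambda\ge90$.
\end{theorem}

\begin{pf}
Write $\|X\|_p=(\E|X|^p)^{1/p}$. Apply Lemma \ref{unitary} to
$w=p\ln\max\{u,\eta\}$ and let $\eta\downarrow0$. This gives
$\|u(U)\|_{sp}\le4\sqrt s\,\|u(U)\|_p$ for $p>0$ and $s\ge1$.

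We next compare $q$ with $U$. A uniform block of size $m$ has the
distribution of $V\diag(\sigma_1,\cdots,\sigma_m)V'$. Here $V$, $V'$ and
$\sigma$ are independent, $V$ and $V'$ are Haar, and the $\sigma_i^2$ have
joint density proportional to $\prod_{i<l}(\sigma_i^2-\sigma_l^2)^2$ on
$[0,1]^m$. By Selberg's integral, $\E\prod_i\sigma_i^{2t}$ is a constant
times $\prod_{i=1}^m\Gamma(i+t)/\Gamma(i+m+t)$. Differentiation at $t=0$
gives
\[
\E\ln\sigma_1=-\frac1{2m}\sum_{i=1}^m\sum_{l=0}^{m-1}\frac1{i+l}
=-\sum_{l=m+1}^{2m}\frac1l\ge-\ln2 .
\]
Let $g(x)$ be the mean of $u(q)^p$ given that the logarithms of all the
$\sigma_i$, in all blocks, form the vector $x$. The same formula defines a
plurisubharmonic function of complex $x$, which by Haar invariance does not
depend on ${\rm Im}\,x$. Hence $g$ is convex. It is nondecreasing in each
coordinate, since circular means of subharmonic functions are. By Jensen's
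inequality and homogeneity, $2^{-p}g(0)\le\E\,u(q)^p\le g(0)$, and
$g(0)=\E\,u(U)^p$. Therefore
\begin{equation}\label{mom2}
\|u(q)\|_{sp}\le8\sqrt s\,\|u(q)\|_p .
\end{equation}

Put $L=\ln(1/\theta)$ and $p=L/7\ge1$. By the triangle inequality, the
Cauchy--Schwarz inequality and (\ref{mom2}),
\[
\|u(q)\|_p\le\gamma+\theta^{1/(2p)}\|u(q)\|_{2p}
\le\gamma+8\sqrt2\,e^{-7/2}\|u(q)\|_p,
\]
so $\|u(q)\|_p\le1.52\gamma$. Let $\kappa=(\lambda/90)^2$. Then (\ref{mom2})
with $s=7\kappa$ gives
$\|u(q)\|_{\kappa L}\le33\sqrt\kappa\,\gamma\le\lambda\gamma/e$. Markov's
inequality yields $\Pr\{u(q)>\lambda\gamma\}\le e^{-\kappa L}$.
\end{pf}

\section{Sample Size}

\subsection{Sufficient Sample Size}

Fix $\lambda>1$. In Model I define
\begin{equation}\label{theta}
\theta:=\frac{\eps^{1/\lambda^2}}
{e^2\left(3+\lambda^{-2}\ln\frac1\eps\right)} .
\end{equation}
In Model II define $\theta:=\eps^{4\lambda/(\lambda+1)^2}$. There we may
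instead take $\theta:=\eps^{(90/\lambda)^2}$, provided that $\lambda\ge90$
and this number is at most $e^{-7}$. Let $\hat u_1\le\cdots\le\hat u_N$ be
the order statistics of $u$ at $N$ i.i.d.\ samples of $q$.

\begin{theorem}\label{upper}
In either model the following hold.
\begin{enumerate}
\item[(i)] If $N\ge\ln\frac1\delta\big/\ln\frac1{1-\theta}$, then
$\Pr\{u_{[\eps]}\le\lambda\hat u_N\}\ge1-\delta$.
\item[(ii)] If $\theta\ge4\eps$, $N\ge\frac{12}\theta\ln\frac2\delta$ and
$k=\lceil N\theta/2\rceil$, then $\tilde u=\lambda\hat u_{N+1-k}$ is
$\lambda$-reliable.
\end{enumerate}
\end{theorem}

\begin{pf}
In Model I, take $K=2+\lambda^{-2}\ln(1/\eps)$. Then $\theta=e^{-K}/(K+1)$
and $e^{-(K-2)\lambda^2}=\eps$. Theorem \ref{main}, applied to every
$\gamma>u_{[\theta]}$, gives
\begin{equation}\label{compare}
u_{[\eps]}\le\lambda u_{[\theta]}.
\end{equation}
In Model II, (\ref{compare}) follows in the same way from Lemma \ref{remez}
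or Theorem \ref{full}. By (\ref{quantile}),
$\Pr\{\hat u_N<u_{[\theta]}\}\le(1-\theta)^N$, which proves (i).

If $\hat u_{N+1-k}<u_{[\theta]}$, then fewer than $N\theta/2$ samples reach
$u_{[\theta]}$, although each does so with probability at least $\theta$. If
$\hat u_{N+1-k}>u_{[\eps]}$, then at least $N\theta/2$ samples exceed
$u_{[\eps]}$, although each does so with probability at most $\theta/4$. By
the Chernoff bounds, these events have probability at most $e^{-N\theta/8}$
and $e^{-N\theta/12}$, respectively. Outside them,
$u_{[\theta]}\le\hat u_{N+1-k}\le u_{[\eps]}$, and (\ref{compare}) gives
(ii).
\end{pf}

\begin{remark}\label{numbers}
For scalar blocks, the sample that attains $\hat u_N$ supplies a
destabilizing perturbation of size at most $1/\hat u_N$, which is $\lambda$
times the radius certified in (i). Better constants come from the first
bound in (\ref{tail}): we may use $\theta=e^{-K}/(K+1)$ for any $K$ with
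$Ke^{-2/K}\lambda^2\ge\ln(1/\eps)$. For $\eps=10^{-9}$, the choices
$(\lambda,K)=(2,7)$ and $(3,4)$ give the sample sizes quoted in Section 1.
Both satisfy $\lambda\ge e^{1/K}$, so with samples of unit modulus Corollary
\ref{free} extends the certificate to all phase invariant distributions. The
same corollary shows that, for such samples and fixed $\delta$, $\hat u_N$
approximates $\mu$ with confidence $1-\delta$ within a factor
$O(1+\sqrt{n/\ln N})$ for large $N$.
\end{remark}

The saving carries over to constrained synthesis. Let $c$ be a random vector
of controller parameters. Let ${\bf Q_C}$ be a set of nominally stabilizing
controllers, of positive but unknown volume. For $c\in{\bf Q_C}$, let
$u(c,q)$ be the index (\ref{index}) of the closed loop, assumed measurable
in $c$, and let $\mu(c)$ be its maximum over the support of $q$. Following
the indirect approach of \cite{CZ}, draw controllers until $N_c$ of them lie
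in ${\bf Q_C}$. For each of these, compute the maximum of $u$ over $N$
i.i.d.\ samples of $q$, drawn independently of the controllers. Let $\hat c$
be the controller with the least maximum, and let $\hat u$ be that maximum.

\begin{corollary}
Let $q$ follow either model, $\alpha\in(0,1)$,
$N_c\ge\frac1\alpha\ln\frac2\delta$ and
$N\ge\frac1\theta\ln\frac{2N_c}\delta$. Then, with probability at least
$1-\delta$,
\[
{\Pr}_q\{u(\hat c,q)>\lambda\hat u\}\le\eps\qquad\mbox{and}\qquad
{\Pr}_c\{\mu(c)<\hat u\mid c\in{\bf Q_C}\}\le\alpha .
\]
\end{corollary}

\begin{pf}
Apply Theorem \ref{upper}(i) to each retained controller, with
$\delta/(2N_c)$ in place of $\delta$. The first inequality then fails with
probability at most $\delta/2$. Next, $\hat u$ is at most the least of $N_c$
i.i.d.\ values of $\mu(c)$, $c\in{\bf Q_C}$. By \cite[Theorem 2]{CZ}, the
relative volume below this least value exceeds $\alpha$ with probability at
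most $(1-\alpha)^{N_c}\le\delta/2$.
\end{pf}

\subsection{Necessary Sample Size}

We now show that no choice of the evaluation points improves the exponent
$1/\lambda^2$. This includes importance sampling and local search.

\begin{lemma}\label{hide}
Let $u^0$ be the index of a fixed plant, and let $u^1$ be that of a random
plant with the same uncertainty structure. Suppose that
$\lambda u^0_{[\eps]}\le b$ and $\Pr\{u^1_{[\eps]}\le b\}\le\eta$. Suppose
also that, at any $N$ fixed points, $u^1$ agrees with $u^0$ with probability
at least $a$. If a $\lambda$-reliable algorithm with $N$ evaluations exists,
then $(1-\delta)a\le\delta+\eta$.
\end{lemma}

\begin{pf}
With probability at least $1-\delta$, the random choices of the algorithm
make it return $\tilde u\le b$ on $u^0$. Fix such choices. They determine
the points at which $u^0$ is evaluated. With probability at least $a$, the
index $u^1$ has the same values there, and then the algorithm returns the
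same number on $u^1$. So $\tilde u<u^1_{[\eps]}$ with probability at least
$(1-\delta)a-\eta$. By (\ref{reliable}), this is at most $\delta$.
\end{pf}

\begin{theorem}\label{lower}
Let $\delta<1/2$. Let $q_1,\cdots,q_n$ be independent complex scalars, all
uniform on the unit disc or all uniform on the unit circle. If a
$\lambda$-reliable algorithm with $N$ evaluations exists for all $n$ and all
structures $\diag(q_1I_{r_1},\cdots,q_nI_{r_n})$, then
\[
N\ge\frac{\ln\frac{1-\delta}\delta}{\ln\frac1{1-\eps^{1/\lambda^2}}} .
\]
\end{theorem}

\begin{pf}
Let $\sigma^2=\E|q_1|^2$. Choose $c>0$ and $\kappa>1$ such that
$b:=\kappa^2\lambda c<\sqrt{\ln(1/\eps)}$. A sufficiently fine net of the
unit sphere gives vectors $a_1,\cdots,a_J\in\C^n$ with
\[
\frac{c\|z\|}{\sigma\sqrt n}\le u^0(z):=\max_k|a_k^Tz|
\le\frac{\kappa c\|z\|}{\sigma\sqrt n},\qquad z\in\C^n,
\]
where $\|\cdot\|$ is the Euclidean norm. Let $g$ have independent standard
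complex Gaussian entries, with $\E|g_j|^2=1$, and put
\[
u^1(z):=\max\left\{u^0(z),\frac{|g^Tz|}{\sigma\sqrt n}\right\}.
\]
Each of $u^0,u^1$ is the spectral radius of a diagonal matrix
$\sum_jz_jA_j$ of size $J+1$. This matrix equals $C\Delta(z)B$, where
$r_j=J+1$, $C=[A_1\ \cdots\ A_n]$ and $B=[I\ \cdots\ I]^T$. Thus each is the
index (\ref{index}) of a plant $M(s)=BC/(s+1)$.

As $n\to\infty$, $\|q\|/(\sigma\sqrt n)\to1$ in probability. Hence
$u^0_{[\eps]}\le\kappa^2c=b/\lambda$ for large $n$. For almost every
sequence $g_1,g_2,\cdots$ we have $\frac1n\sum_{j\le n}|g_j|^2\to1$ and
$\frac1n\max_{j\le n}|g_j|^2\to0$. For such a sequence, the central limit
theorem gives
\[
{\Pr}_q\left\{|g^Tq|>b\sigma\sqrt n\right\}\to e^{-b^2}>\eps .
\]
Therefore ${\Pr}_g\{u^1_{[\eps]}\le b\}\to0$.

Let $z^1,\cdots,z^N$ be fixed. We have $u^1(z^i)=u^0(z^i)$ whenever
$|g^Tz^i|\le c\|z^i\|$. This condition defines a closed symmetric convex set
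of vectors $g$, of probability at least $1-e^{-c^2}$. By the Gaussian
correlation inequality \cite{Royen}, the probability of an intersection of
such sets is at least the product of their probabilities. Lemma \ref{hide},
with $n\to\infty$, gives $(1-\delta)(1-e^{-c^2})^N\le\delta$. Finally, let
$\kappa\downarrow1$ and $c\uparrow\lambda^{-1}\sqrt{\ln(1/\eps)}$.
\end{pf}

Scalars uniform on the disc belong to both models. Combining Theorems
\ref{upper} and \ref{lower}, we obtain the minimum computational effort.

\begin{corollary}\label{effort}
Fix $\lambda>1$ and $\delta<1/2$. For all sufficiently small $\eps$,
\[
\frac{\ln\frac{1-\delta}\delta}{\ln\frac1{1-\eps^{1/\lambda^2}}}
\le N_{\rm I}(\eps,\delta,\lambda)\le
\left\lceil12e^2\left(3+\frac{\ln\frac1\eps}{\lambda^2}\right)
\frac{\ln\frac2\delta}{\eps^{1/\lambda^2}}\right\rceil .
\]
Moreover, as $\eps\to0$,
\[
\frac1{\lambda^2}-o(1)\le
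\frac{\ln N_{\rm II}(\eps,\delta,\lambda)}{\ln(1/\eps)}\le
\min\left\{\frac{4\lambda}{(\lambda+1)^2},
\left(\frac{90}\lambda\right)^2\right\}+o(1).
\]
\end{corollary}

\begin{remark}
The plants in Theorem \ref{lower} are very large, and the theorem does not
apply to algorithms that inspect a realization of $M(s)$. We do not know
whether the logarithmic factor in the bound for $N_{\rm I}$ can be removed,
or whether the exponent in Model II equals $1/\lambda^2$.
\end{remark}

\subsection{Real Parameters}

Consider a system $\dot x=A(q)x$ with real parameters and $A(0)$ Hurwitz.
The counterpart of (\ref{index}) is
\[
u(q):=\frac1{\inf\{|t|:\ t\in\R,\ A(tq)\mbox{ is not Hurwitz}\}} .
\]
Algorithms and $\lambda$-reliability are defined as before, and Lemma
\ref{hide} remains valid. In this case no amount of conservatism improves
the order of (\ref{classical}).

\begin{theorem}\label{real}
Let $\delta<1/2$ and $\lambda\ge1$, and let $q$ be uniform on $[-1,1]^2$. If
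an algorithm with $N$ evaluations is $\lambda$-reliable for all such systems
whose entries are polynomials of degree at most two in $q$, then
\[
N\ge\frac{\ln\frac{1-\delta}\delta}{\ln\frac1{1-\eps}} .
\]
\end{theorem}

\begin{pf}
Fix $\eps'\in(\eps,1)$ and choose $\tau\in(0,1)$ with
$(1-\tau)\eps'-2\lambda^2\tau^2>\eps$. Take $J$ closed double sectors,
symmetric about the origin and meeting only there, each of probability
$(1-\tau)/J$. In one half of the $k$th sector, place a disc that is tangent
to both edges and lies within distance $\tau$ of the origin. Let $c_k$ be
its center and $d_k$ its radius. The disc does not contain the origin, and a
line through the origin meets it if and only if the line lies in the sector.
For $e_1,\cdots,e_J\in\{0,1\}$, let $A(q)$ be diagonal with the entries
\[
\|q\|^2-1\qquad\mbox{and}\qquad
e_k\left(d_k^2-\|q-c_k\|^2\right)-(1-e_k),\quad k=1,\cdots,J.
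\]
Then $A(0)$ is Hurwitz. We have $u(q)\ge\|q\|/\tau$ on the sectors with
$e_k=1$, and $u(q)=\|q\|$ elsewhere.

Let $u^0$ correspond to $e_k\equiv0$, so that
$\lambda u^0_{[\eps]}\le b:=\sqrt2\lambda$. Let $u^1$ correspond to
independent $e_k$ with $\Pr\{e_k=1\}=\eps'$. Since
$\Pr\{\|q\|\le b\tau\}\le2\lambda^2\tau^2$,
\[
{\Pr}_q\{u^1(q)>b\}\ge\frac{1-\tau}J\sum_{k=1}^Je_k-2\lambda^2\tau^2 .
\]
By the law of large numbers, the right side exceeds $\eps$ with probability
tending to one as $J\to\infty$. The value of $u^1$ at a given point depends
on at most one $e_k$. So $u^1$ agrees with $u^0$ at any $N$ fixed points
with probability at least $(1-\eps')^N$. Lemma \ref{hide}, with
$J\to\infty$, gives $(1-\delta)(1-\eps')^N\le\delta$. Letting
$\eps'\downarrow\eps$ completes the proof.
\end{pf}

\end{document}
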